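\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Tcal}{\mathcal{T}}
\DeclareMathOperator{\adj}{adj}

\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\title{A short proof of the covering condition for generic identifiability of linear dynamic networks with fixed modules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fully measured linear dynamic network is generically identifiable if its graph is covered by edge-disjoint single-source identifiable multi-rooted graphs, each with an independently excited root. This theorem of Dreef, Shi, Cheng, Donkers and Van den Hof allows some modules to be fixed. It assumes that the unknown entries are parametrized independently (and, implicitly, nondegenerately), and that fixed submatrices of the network equations attain their structural rank. Its original proof relies on the characterization of the generic rank of a transfer matrix by vertex-disjoint paths. We give a short, self-contained proof that does not use this characterization. The fixed modules are handled by one observation: if the diagonal cofactors of a singular matrix are nonzero, then all its cofactors are nonzero. The proof also yields a formula for the unknown modules.
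\end{abstract}

\section{Introduction}
\IEEEPARstart{L}{inear} dynamic networks describe a collection of signals that are linked by transfer functions, called modules \cite{VandenHof13}. Before the modules are estimated from data, one has to know whether the external signals suffice to determine them. This property is network identifiability \cite{Weerts18}. When it is required for almost all models only, it can be studied on the graph of the network \cite{Bazanella17,Hendrickx19}.

For networks in which all nodes are measured, Cheng, Shi and Van den Hof \cite{Cheng22} obtained a sufficient condition that also shows where to place the excitation: cover the graph by disjoint pseudotrees and excite a root of each. Dreef \emph{et al.} \cite{Dreef22} took advantage of known modules by replacing pseudotrees with single-source identifiable multi-rooted graphs (SIMUGs). Their main result \cite[Th.~1]{Dreef22} is the basis of an algorithm for allocating excitation signals.

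The proof in \cite{Dreef22} extracts vertex-disjoint paths from the covering and then invokes a path condition that is derived from \cite[Lem.~2]{Cheng22} and \cite[Th.~3]{Shi22}. That condition rests on three further results. The first reduces identifiability to the rank of certain transfer matrices \cite{Weerts18}. The second equates their generic rank with a maximum number of vertex-disjoint paths when all modules are free \cite{Woude91,Hendrickx19}. The third extends this equality to fixed modules \cite{Shi22}; see also \cite[Lem.~3]{Shi20}. In the recent work \cite{Hansson26}, the graphical rank test again requires free entries, and known entries are treated with Gr\"obner bases. The question addressed here is: how little of this theory does the covering theorem need?

In this paper we prove the theorem from the definitions, under its own hypotheses of independent parametrization and no rank loss in fixed submatrices. These are spelled out in Assumption~\ref{as:main}, including the nondegeneracy that \cite{Dreef22} leaves implicit. For each node, the covering selects a square submatrix of the network equations in which the row of that node is known. A brief cofactor argument shows that this submatrix is generically invertible, and one matrix inversion then recovers the modules that enter the node. We use only the adjugate identity and Fubini's theorem. No rank formula for transfer matrices and no min--max theorem on paths or matchings is needed.

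Several ingredients are known. Passing from disjoint paths to a term in the determinant of a system matrix is standard for structured systems \cite{Woude91}. The matrix $F$ used below and the rank assumption on it come from \cite{Shi22}, which is the closest earlier work. For entries that are indeterminates, the statement of Lemma~\ref{lem:cof} also follows from results on maximum-rank completion \cite{Hartfiel84,Cohen89}, and our argument is in the spirit of the linear-algebraic proofs of matching theorems in \cite{Edmonds67,Kung84}. The contribution is the short proof of that lemma and the direct route from it to the theorem.

Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:motiv} shows the difficulty that fixed modules cause. The complete proof is in Sections~\ref{sec:nonsing}--\ref{sec:cover}, and Section~\ref{sec:ex} illustrates it.

\textit{Nomenclature:} Ranks, determinants and inverses are taken over the field $\Real(q)$ of rational functions in the shift operator $q$. Row $j$ of a matrix $A$ is $A_{j\star}$. The adjugate $\adj A$ is the transposed matrix of cofactors, so that $A\adj A=(\det A)I$. The empty matrix has determinant $1$. The terms ``null'' and ``almost all'' refer to Lebesgue measure.

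\section{Preliminaries}
\label{sec:prelim}

\subsection{Dynamic network setup}
A network with $L$ measured node signals $w$, $p$ white noise signals $e$ and $K$ excitation signals $r$ is described by
\[
 w=Gw+He+Rr,
\]
where $G$, $H$, $R$ are matrices over $\Real(q)$, $G$ has zero diagonal, $I-G$ is invertible, and $H$ is left invertible. The covariance matrix of $e$ is $\Lambda$. The further conditions that \cite{Dreef22} places on a model, such as properness and stability, will not be needed.

A \emph{model set} $\Mcal$ is a family of models $(G(\theta),R,H(\theta),\Lambda(\theta))$ indexed by $\theta\in\Theta\subset\Real^{n_\theta}$. The matrix $R$ is fixed, and each entry of $G$ and $H$ is either fixed or parametrized. We write
\[
 T=(I-G)^{-1}\begin{bmatrix}H&R\end{bmatrix},\qquad
 F=\begin{bmatrix}G-I&H&R\end{bmatrix},
\]
so that
\begin{equation}\label{eq:factor}
 F=(I-G)\begin{bmatrix}-I&T\end{bmatrix}.
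\end{equation}

\begin{defn}[Generic identifiability]\label{de:id}
$\Mcal$ is generically identifiable from $(r,w)$ if, for almost all $\theta_0\in\Theta$, every $\theta_1\in\Theta$ with $T(\theta_1)=T(\theta_0)$ satisfies $G(\theta_1)=G(\theta_0)$ and $H(\theta_1)=H(\theta_0)$.
\end{defn}

In \cite{Dreef22} the conclusion is written as equality of the two models. Since $T$ does not involve $\Lambda$, this is to be understood as above, which is the form used in \cite[Lem.~1]{Cheng22}. An unknown $\Lambda$ is then determined by the noise spectrum $T_e\Lambda T_e^*$, because $T_e=(I-G)^{-1}H$ is left invertible.

\subsection{Graph representation}
We index the columns of $F$ by the signals in $w$, $e$ and $r$, and identify $w_j$ with $j$. The signals in $e$ and $r$ are called \emph{external}. A signal $i$ \emph{enters} a node $j\in\{1,\dots,L\}$ if $i\ne j$ and $F_{ji}$ is not fixed to zero. Nothing enters an external signal.

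\begin{defn}[Extended graph]
The extended graph $\Gcal=(\Vcal,\Ecal)$ of $\Mcal$ has the signals in $w$ and $e$ as vertices, with an edge $(i,j)$ whenever $i$ enters $j$. This edge is called parametrized if $F_{ji}$ is, and
\[
 \Pcal_j:=\{i\in\Vcal \mid (i,j)\text{ is a parametrized edge}\}.
\]
\end{defn}

Thus row $j$ of $F$ is fixed outside the columns $\Pcal_j$. Paths are directed, repeat no vertex, and may consist of a single vertex. The hypotheses on the model set are those of \cite[Assumption~1]{Dreef22}, with the first one written out.

\begin{assumption}\label{as:main}\hfill
\begin{enumerate}
\item The parametrized entries are parametrized independently. That is, each such entry $x$ of $F$ is a function of its own block $\theta_x$ of coordinates of $\theta$, and it is nondegenerate: it takes any given value in $\Real(q)$ only on a null set of $\theta_x$.
\item Every submatrix of $F$ without parametrized entries has rank equal to its structural rank, the largest rank of a matrix with the same zero pattern.
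\end{enumerate}
\end{assumption}

As usual, $\Theta$ and the coefficients of the entries are taken to be measurable. Nondegeneracy holds when the parameters are coefficients of the transfer function. More generally, it holds for any nonconstant entry whose numerator and denominator coefficients are analytic on a connected open domain. It is implicit in the word ``parametrized'' in \cite{Dreef22}, and the theorem would be false if it were dropped. Indeed, in the chain $r\to w_1\to w_2\to w_3$ with $G_{21}=\max(\alpha,0)q^{-1}$, an unknown $G_{32}$ cannot be recovered for any $\alpha<0$.

\section{Motivating example \& Problem statement}
\label{sec:motiv}
Consider the noise-free network with $w_1=r_1$, $w_2=r_2$ and
\begin{equation}\label{eq:ex}
 \begin{bmatrix}w_3\\w_4\end{bmatrix}
 =\underbrace{\begin{bmatrix}G_{31}&G_{32}\\G_{41}&G_{42}\end{bmatrix}}_{D}
 \begin{bmatrix}w_1\\w_2\end{bmatrix},\quad
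 w_5=G_{53}w_3+G_{54}w_4,
\end{equation}
in which $G_{53}$ and $G_{54}$ are unknown. They can be recovered if $D$ is invertible, and the graph contains the disjoint paths $w_1\to w_3$ and $w_2\to w_4$.

When all modules are free, generic invertibility is shown by setting the modules on the paths to one and all others to zero \cite{Bazanella17}. This is no longer possible when $G_{32}$ and $G_{41}$ are fixed and nonzero. If all four entries of $D$ are fixed to $q^{-1}$, then only the sum $G_{53}+G_{54}$ can be recovered, although the paths are still there.

Assumption~\ref{as:main} excludes such a cancellation, but it refers only to submatrices that are entirely fixed. The problem is therefore to exclude cancellations in submatrices that mix fixed and parametrized entries.

\section{Generic nonsingularity}
\label{sec:nonsing}

\begin{defn}[Transversal]
A transversal of a square submatrix of $F$ is a set of entries, one in each row and each column, none of which is fixed to zero.
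\end{defn}

\begin{lemma}\label{lem:cof}
Under Assumption~\ref{as:main}, every square submatrix $B$ of $F$ that has a transversal is invertible for almost all $\theta\in\Theta$.
\end{lemma}

\begin{IEEEproof}
We use induction on the size $m$ of $B$, the case $m=0$ being trivial. Order the columns so that the transversal is the diagonal. If $B$ has no parametrized entry, it is invertible by Assumption~\ref{as:main}.2, since its structural rank is $m$. Otherwise choose a parametrized entry $x$, with cofactor $c$, and write
\[
 \det B=cx+d,
\]
where $c$ and $d$ do not depend on $\theta_x$.

By induction, the $m$ diagonal cofactors of $B$ are nonzero for almost all $\theta$. Suppose that $\det B=0$ at such a $\theta$. Then $B$ has rank $m-1$, and $B\adj B=0$ gives $\adj B=uv^\top$ for some vectors $u$ and $v$. All diagonal entries $u_iv_i$ are nonzero, and hence so are all entries $u_iv_k$. In particular $c\neq0$ and $x=-d/c$.

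For each choice of the other parameters, this equation confines $\theta_x$ to a null set, by Assumption~\ref{as:main}.1. By Fubini's theorem, these $\theta$ form a null set.
\end{IEEEproof}

\section{Graph covering}
\label{sec:cover}
We recall the graphical notions of \cite{Dreef22}.

\begin{defn}[SIMUG]
A root of a subgraph $\Tcal$ of $\Gcal$ is a vertex from which every vertex of $\Tcal$ can be reached by a path in $\Tcal$. A subgraph with at least two vertices is a SIMUG if it has a root and no two of its parametrized edges end in the same vertex.
\end{defn}

\begin{defn}[Edge-disjoint SIMUG covering]\label{de:cover}
SIMUGs $\Tcal_1,\dots,\Tcal_n$ form an edge-disjoint covering of $\Ecal$ if their edge sets partition $\Ecal$, and edges that leave the same vertex belong to the same SIMUG.
\end{defn}

Roots $\tau_1,\dots,\tau_n$ of these SIMUGs are \emph{independently excited} if there are distinct external signals $s_1,\dots,s_n$ such that, for each $k$, either $s_k$ enters $\tau_k$, or $\tau_k$ is itself the noise vertex $s_k$.

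\begin{theorem}[Dreef et al.\ {\cite[Th.~1]{Dreef22}}]\label{th:main}
Let $\Mcal$ satisfy Assumption~\ref{as:main}. If the edge set of its extended graph has an edge-disjoint SIMUG covering $\Tcal_1,\dots,\Tcal_n$ with independently excited roots $\tau_1,\dots,\tau_n$, then $\Mcal$ is generically identifiable from $(r,w)$.
\end{theorem}

\begin{IEEEproof}
Fix a node $j\in\{1,\dots,L\}$.

\textbf{\textit{Paths:}} For each $i\in\Pcal_j$, take the SIMUG $\Tcal_k$ that contains $(i,j)$, and a path in $\Tcal_k$ from $\tau_k$ to $i$. Different $i$ give different $k$, by the definition of a SIMUG. Every vertex of the path, including $i$, has an outgoing edge in $\Tcal_k$, so the paths are vertex-disjoint by Definition~\ref{de:cover}. If $s_k\neq\tau_k$, put $s_k$ in front of the path. The paths remain disjoint, because the $s_k$ are distinct and an external signal can occur only at the start of a path. We now have disjoint paths that start in external signals and whose set of end points is $\Pcal_j$.

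\textbf{\textit{Transversal:}} For $\ell\in\{1,\dots,L\}$ define
\[
 \sigma(\ell)=\begin{cases}
 \text{the predecessor of }\ell&\text{if $\ell$ is on one of the paths},\\
 \ell&\text{otherwise}.
 \end{cases}
\]
Since the paths are disjoint, $\sigma$ is injective and its image avoids the end points $\Pcal_j$. No entry $F_{\ell,\sigma(\ell)}$ is fixed to zero, as either $\sigma(\ell)$ enters $\ell$ or the entry is $-1$. So the columns $\sigma(1),\dots,\sigma(L)$ of $F$ form a square matrix $B_j$ that has a transversal, and whose $j$-th row $b_j$ does not depend on $\theta$.

\textbf{\textit{Recovery:}} Let $S_j$ consist of the same columns of $\begin{bmatrix}-I&T\end{bmatrix}$. Then $B_j=(I-G)S_j$ by \eqref{eq:factor}. Hence, in every model for which $S_j$ is invertible,
\begin{equation}\label{eq:recover}
 (I-G)_{j\star}=b_jS_j^{-1}.
\end{equation}
By Lemma~\ref{lem:cof}, at almost every $\theta_0$ all of $B_1,\dots,B_L$ are invertible, and therefore so are $S_1,\dots,S_L$. Any $\theta_1$ with $T(\theta_1)=T(\theta_0)$ has the same matrices $S_j$. It thus has the same $G$ by \eqref{eq:recover}, and the same $H$ by \eqref{eq:factor}.
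\end{IEEEproof}

The covering was used only to find the paths. The last two steps therefore also prove the path condition of \cite[Lem.~1]{Dreef22}, in the following form: under Assumption~\ref{as:main}, $\Mcal$ is generically identifiable if, for every node $j$, there are $|\Pcal_j|$ vertex-disjoint paths from the external signals to $\Pcal_j$.

\section{Example}
\label{sec:ex}
In the network \eqref{eq:ex}, let the entries of $D$ be fixed and nonzero. The edge sets
\[
 \{(1,3),(1,4),(3,5)\},\qquad \{(2,3),(2,4),(4,5)\}
\]
define an edge-disjoint SIMUG covering with roots $w_1$ and $w_2$. For $j=5$ the paths are $r_1\to w_1\to w_3$ and $r_2\to w_2\to w_4$. They select the columns $r_1,r_2,w_1,w_2,w_5$, so that
\[
 B_5=\begin{bmatrix}I_2&-I_2&0\\0&D&0\\0&0&-1\end{bmatrix},\qquad
 S_5=\begin{bmatrix}I_2&-I_2&0\\D&0&0\\T_{5\star}&0&-1\end{bmatrix}.
\]
The last row of $B_5$ is known, and under Assumption~\ref{as:main} the block $D$ is invertible. Formula \eqref{eq:recover} then gives
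$\begin{bmatrix}G_{53}&G_{54}\end{bmatrix}=T_{5\star}D^{-1}$.

\section{Conclusion}
The SIMUG covering condition for generic identifiability has been proved from the definitions, for fully measured networks that satisfy Assumption~\ref{as:main}. The covering provides a transversal, a rank-one adjugate shows that the corresponding submatrix is generically invertible despite the fixed modules, and \eqref{eq:recover} recovers the network row by row. Finding a covering with few SIMUGs is a separate problem, for which we refer to the merging algorithm of \cite{Dreef22}.

\end{document}
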